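\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\BC}{\textsc{BaseConv}}
\newcommand{\Task}{\textsc{Mqar}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Sort, Scan, Sort: A Short Proof that Gated Convolutions\\ Solve Associative Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gated convolutions mix a sequence with filters that are fixed before the input is seen. Arora et al.\ showed that they can nevertheless solve \emph{multi-query associative recall} (\Task) on $N$ tokens from a vocabulary of size $c$, with $\tO(N\log c)$ parameters and time and $\tO(1)$ layers. Their proof turns a parallel search algorithm into an arithmetic circuit, and the circuit into a model by way of butterfly matrices. We give a direct and self-contained proof. The model sorts the tokens, passes values between neighbors, and sorts back. It sorts with Pratt's Shellsort, each pass of which is a median filter on three shifts of the sequence. Such a pass suits a convolution, and its correctness follows from two inequalities. The resulting model has $\calO(\log^2N\cdot\log\log(Nc))$ layers. Separately, we give a short proof of the theorem of Arora et al.\ that gated convolutions simulate arithmetic circuits.
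\end{abstract}

\section{Introduction}

A language model often has to find an earlier occurrence of the current token and report what followed it. Arora et al.~\cite{zoology} formalized this skill as \Task\ and found that it accounts for most of the quality gap between attention and gated convolutions. The difficulty for a convolution is that the distance to the match depends on the input, while the filter does not. Sorting removes this dependence, as the following example shows:
\[
\text{to}_0\ \ \text{be}_1\ \ \text{or}_2\ \ \text{not}_3\ \ \text{to}_4\ \ \text{be}_5
\quad\longrightarrow\quad
\underbrace{\text{be}_1}_{\textbf{Key}}\ \underbrace{\text{be}_5}_{\textbf{Query}}\ \ \text{not}_3\ \ \text{or}_2\ \ \underbrace{\text{to}_0}_{\textbf{Key}}\ \underbrace{\text{to}_4}_{\textbf{Query}}
\]
If each token carries its successor along, each query finds its answer one position away.

The main theorem of~\cite{zoology}, Theorem~4.4, states that the gated convolution \BC\ solves \Task\ with near-linearly many parameters and polylogarithmically many layers. Its proof splits the sequence into dyadic intervals, sorts each with the AKS network~\cite{aks}, and matches them by parallel binary search~\cite{akl}. It expresses all of this as an arithmetic circuit and applies a general simulation result, Theorem~4.2, which in turn rests on the kaleidoscope theorem for linear circuits~\cite{dao}.

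\textbf{We prove the recall theorem without these ingredients} (Theorem~\ref{thm:recall}). Two elementary facts take their place, and we prove both. First, a recurrence $Y=A+G\odot\mathrm{shift}(Y)$ can be solved by repeated doubling. This one identity compares tokens, detects matches and delivers values. Second, $\calO(\log^2N)$ median filters sort a sequence. Both facts are statements about shifts and entrywise operations, so the model needs no general mechanism for routing wires.

\textbf{We also give a short proof of the circuit simulation} (Theorem~\ref{thm:circuits}). The recall theorem no longer depends on it, but it has other uses~\cite{based,liu}.

The algorithms involved are classical. The sorting method is Pratt's~\cite{pratt}, the doubling is Kogge and Stone's~\cite{kogge}, and table lookup by sorting is a standard technique of parallel computing~\cite{nassimi}. Our contribution is the proof that results from running them directly in \BC.

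\section{Background and Preliminaries}
\label{sec:setup}

In this section, we fix the model and the task, both of which are from~\cite{zoology}. Appendix~\ref{app:related} discusses further related work. Indices start at $0$ and logarithms are binary. The notation $\tO$ hides factors polylogarithmic in the length $N$ and the embedding dimension $d$, or in the circuit size.

\textbf{Gated convolutions.} Write $\odot$ for the entrywise product and $\circledast$ for the cyclic convolution of corresponding columns.

\begin{definition}[\BC]
A layer with \emph{inner dimension} $(N',d')$ maps $U\in\R^{N'\times d'}$ to
\begin{equation}
\label{eq:layer}
(UW+b_1)\odot(H\circledast U+b_2),
\end{equation}
where $W\in\R^{d'\times d'}$ and $H,b_1,b_2\in\R^{N'\times d'}$ are fixed. A model pads its input $u\in\R^{N\times d}$ with zeros to size $N'\times d'$, applies a stack of layers, and returns the top left $N\times d$ block.
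\end{definition}

Cyclic convolution is explicitly allowed in~\cite[Section~H.2.4]{zoology}, and the original proof uses it too. That paper requires $W$ to support near-linear time multiplication. Each of our matrices $W$ has $\calO(d')$ nonzero entries.\footnote{They also have the specific form required in~\cite[Definition~H.3]{zoology}, since an $n\times n$ matrix with $s$ nonzero entries lies in the kaleidoscope class $(\mathcal{BB}^*)^{\calO(\lceil s/n\rceil)}_{\calO(1)}$~\cite[Theorem~3]{dao}. This concerns only how $W$ is stored. It costs a logarithmic factor and plays no role in the constructions.} A layer therefore has $\calO(N'd')$ parameters, counting every entry of $H$, $b_1$ and $b_2$, and takes $\tO(N'd')$ time.

\textbf{Associative recall.} The rows of the input $u\in\{0,1\}^{N\times d}$ are tokens, with distinct tokens embedded as distinct vectors. We treat both versions of the task in~\cite[Definition~3.1 and Section~H.7.1]{zoology}.

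\begin{definition}[\Task]
In the \emph{sequence form}, every row $u_i$ is a query, and its answer is $u_{j+1}$ if $u_j=u_i$ for some $j<i$. In the \emph{triple form}, rows $3j,3j+1,3j+2$ hold a key $k_j$, a value $v_j$ and a query $q_j$, and the answer to $q_i$ is $v_j$ if $k_j=q_i$ for some $j<i$. Each answer must appear in the row of its query.
\end{definition}

When several $j$ match, we return the latest. All other rows receive a prescribed vector $\bot\in\R^d$, which may be $0$ or any vector that is not a token.

\textbf{Arithmetic circuits.} A circuit has the $Nd$ entries of $u$ and constants as input nodes, gates $+$ and $\times$ of fan-in two, and up to $Nd$ outputs. Its size $s$ is its number of nodes. If it has depth $\Delta$ and width $w$, then the values crossing its successive horizontal cuts form vectors $z^0,\dots,z^\Delta\in\R^w$. Here $z^0$ consists of the entries of $u$ and constants, and $z^\Delta$ contains the outputs. Each entry of $z^{\ell+1}$ is a constant, an entry of $z^\ell$, or the sum or product of two such entries. We have $Nd\le w$, and since no node need be listed twice in a vector, we may take $w\le s$.

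\section{Solving associative recall by sorting}
\label{sec:recall}

In this section, we state the recall theorem and describe the construction. The complete proof is in Appendices~\ref{app:notation}--\ref{app:recall}.

\begin{theorem}[Data-Independent Filters]
\label{thm:recall}
For all $N\ge2$ and $d\ge1$, and for either form of \Task, there is a \BC\ model that solves the task exactly on every $u\in\{0,1\}^{N\times d}$. It has inner dimension $(N,\calO(d+\log N))$ and
\[
\calO\big(\log^2N\cdot\log(d+\log N)\big)
\]
layers. In particular, for $d=\calO(\log c)$ it uses $\tO(N\log c)$ parameters and time and $\tO(1)$ layers.
\end{theorem}

The last sentence is Theorem~4.4 of~\cite{zoology}. The proof given there (Theorem~H.37) yields $\calO(\log^2N\cdot\log d\cdot\log(Nd))$ layers from a circuit of width $\calO(Nd\log N)$, so the shorter argument loses nothing in depth or size.

\subsection{Shellsort as a median filter}

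A general sorting network compares an irregular set of pairs in each round, and a convolution must first route these pairs together. A Shellsort pass compares $x_i$ with $x_{i+h}$ for a single offset $h$, which takes one shift. Pratt uses the offsets $h=2^a3^b$ in decreasing order. Under this schedule a pass is the filter
\[
x_i\ \longleftarrow\ \operatorname{median}(x_{i-h},\,x_i,\,x_{i+h}).
\]
The filter is monotone and commutes with shifts, so it preserves every relation ``$x_i\le x_{i+k}$ for all $i$'' that earlier passes have established. Two inequalities show that it also establishes this relation for $k=h$ (Lemma~\ref{lem:median}).

\subsection{Recall as a recurrence}

We sort keys and queries together by the pair (token, position). The condition $j<i$, which the original proof enforces with dyadic intervals, is then part of the order. No search is needed either. A row that starts a new token has no answer. Any other row takes the value of its predecessor if that predecessor is a key, and otherwise shares its predecessor's answer. This is a first-order recurrence down the rows. Comparing two bit strings is a recurrence of the same form across the columns, so one primitive solves both (Proposition~\ref{prop:scan}).

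\section{Simulating arithmetic circuits}

In this section, we state the simulation theorem, which is proved in Appendix~\ref{app:circuits}.

\begin{theorem}[Arithmetic Circuits]
\label{thm:circuits}
Every arithmetic circuit on $u\in\R^{N\times d}$ of size $s$, depth $\Delta\ge1$ and width $w\ge2$ is computed by a \BC\ model with $\calO(\Delta\log w)$ layers. The inner dimension can be taken to be either $(\calO(w/d),\calO(d))$ or $(\calO(w),d)$. With the first choice, the model has $\tO(s\Delta)$ parameters and $\tO(\Delta)$ layers.
\end{theorem}

The first choice gives Theorem~4.2 of~\cite{zoology}, and the second gives its formal version, Theorem~H.21. The wiring of a circuit is known in advance, so fixed swaps can bring each gate its operands. All the gates of a level, of either kind, are then evaluated by one entrywise product.

\section{Discussion and Conclusion}

Shifts and gates suffice for recall because they suffice for sorting. In the model of Theorem~\ref{thm:recall}, each filter has at most one nonzero entry, and for $\bot=0$ all weights lie in $\{-1,0,1\}$. We make no claim that its depth is optimal or that training would find it.

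Like the original construction, ours moves information in both directions along the sequence. This cannot be avoided. When $c=N$, a model of polylogarithmic depth with only causal convolutions needs $d'\ge N/\operatorname{polylog}N$ (Proposition~\ref{prop:causal}), so its layers have nearly quadratic size.

\appendix
\section*{Appendix}
There are two appendices.
\begin{enumerate}
\item Appendix~\ref{app:related} records the origin of each idea.
\item Appendix~\ref{app:theory} contains all the proofs.
\end{enumerate}

\section{Extended Related Work}
\label{app:related}

\subsection{Expressivity of Gated Convolutions}
Both theorems are due to Arora et al.~\cite{zoology}, apart from the sharper explicit bounds stated here. Later work proves lower bounds on the number of \BC\ layers needed for recall~\cite{based,jrt} and uses the circuit theorem to simulate linear attention~\cite{based}. Liu et al.~\cite{liu} implement reads, linear maps and products in single layers of a \BC\ variant, which avoids the overhead of the circuit theorem for gradient descent. Lemma~\ref{lem:compile} is a routine observation of the same kind, as are the primitives in~\cite{zoology}. We know of no earlier proof of the recall theorem, for all inputs and at near-linear size, other than the original.

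\subsection{Sorting, Scanning and Routing}
The pattern of sorting requests, distributing data along runs, and sorting back appears in Nassimi and Sahni~\cite{nassimi}. Proposition~\ref{prop:scan} is recursive doubling~\cite{kogge}, and Proposition~\ref{prop:compare} is the familiar carry-lookahead comparison. The offsets $2^a3^b$ and the disjointness of the swaps are due to Pratt~\cite{pratt}. That a Shellsort pass preserves the work of earlier passes is also classical~\cite{gale}; the median formula is a quick way to verify it here.

Proposition~\ref{prop:gather} is the Bene\v{s} network~\cite{benes,waksman} with the copying stage of a generalized connector~\cite{thompson}. The same network underlies the treatment of sparse matrices in~\cite{dao}, and Halevi and Shoup~\cite{halevi} implement it by masked shifts. The dimension count in Proposition~\ref{prop:causal} follows the method of~\cite{rbg}.

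\section{Details on Theoretical Analysis}
\label{app:theory}

\subsection{Preliminaries and Notation}
\label{app:notation}

A \emph{register} is a real $n\times m$ matrix, and a \emph{field} is a set of consecutive columns. For $h\in\mathbb Z$, define the row and column shifts
\[
(S_hX)[i,t]=X[i+h,t],\qquad (C_hX)[i,t]=X[i,t+h],
\]
where entries out of range are $0$. A \emph{program} works on a constant number of registers, which it reuses, with its input and output in the first. An \emph{instruction} overwrites a register with one of the following:
\begin{itemize}
\item a fixed matrix;
\item the sum, difference or entrywise product of two registers;
\item $S_hX$, for a register $X$;
\item $XP$, for a register $X$ and a fixed $m\times m$ matrix $P$ with at most $m$ nonzero entries.
\end{itemize}
The last kind can apply $C_h$, move or erase a field, or copy one column to all columns.

\begin{lemma}
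\label{lem:compile}
A program with $L$ instructions is computed by a \BC\ model with $\calO(L)$ layers and inner dimension $(n,\calO(m))$.
\end{lemma}

\begin{proof}
Place the registers, and one spare register $X$, side by side in $U$. With $H=0$ and $b_2=1$, the layer~\eqref{eq:layer} is $U\mapsto UW+b_1$. This covers copying and all instructions except entrywise products and row shifts. For those, copy an operand into $X$, apply one of the following layers with $b_2=0$, and copy the result out.
\begin{itemize}
\item For $X\gets Z\odot X$, let $H$ be the identity filter. Let $UW+b_1$ equal $Z$ on the columns of $X$ and $1$ elsewhere.
\item For $X\gets S_hX$, let $H$ shift the columns of $X$ cyclically and fix the others. Let $W=0$, and let $b_1$ be $0$ on the entries that wrapped around and $1$ elsewhere.
\end{itemize}
Each $W$ has $\calO(m)$ nonzero entries.
\end{proof}

\subsection{Primitives}

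\begin{proposition}[The Scan Primitive]
\label{prop:scan}
Let $(T,\ell)$ be $(S_{-1},n)$ or $(C_1,m)$. If $Y=A+G\odot TY$, then $\calO(\log\ell)$ instructions compute $Y$ from $A$ and $G$.
\end{proposition}

\begin{proof}
A shift respects sums and entrywise products. Substituting the equation into itself therefore gives
\[
Y=(A+G\odot TA)+(G\odot TG)\odot T^2Y.
\]
This is an equation of the same form for the shift $T^2$, and its coefficients take $\calO(1)$ instructions to compute. After $\lceil\log\ell\rceil$ such rounds the shift is zero, and the first term is $Y$.
\end{proof}

For $0/1$ registers $X$ and $X'$, let $[X>X']$ be the register whose row $i$ is all ones if row $i$ of $X$ is lexicographically greater than row $i$ of $X'$, and zero otherwise.

\begin{proposition}[The Comparison Primitive]
\label{prop:compare}
The register $[X>X']$ can be computed in $\calO(\log m)$ instructions.
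\end{proposition}

\begin{proof}
Let $Y[i,t]\in\{0,1\}$ be the result of the comparison in row $i$ restricted to the columns $t,\dots,m-1$. Column $t$ decides it unless the two bits there agree, so
\[
Y=X\odot(1-X')+\big(1-(X-X')\odot(X-X')\big)\odot C_1Y.
\]
Apply Proposition~\ref{prop:scan}, and copy column $0$ of $Y$ to all columns.
\end{proof}

Call a sequence $(x_i)_{i\in\mathbb Z}$ in a totally ordered set \emph{$k$-sorted} if $x_i\le x_{i+k}$ for all $i$.

\begin{lemma}[Pratt's Pass]
\label{lem:median}
Let $x$ be $2h$-sorted and $3h$-sorted. Then the pairs $(i,i+h)$ with $x_i>x_{i+h}$ are disjoint. Swapping all of them gives a sequence $y$ that is $h$-sorted, and is $k$-sorted whenever $x$ is.
\end{lemma}

\begin{proof}
Since $x_{i-h}\le x_{i+h}$, we never have $x_{i-h}>x_i>x_{i+h}$, so the pairs are disjoint. The swaps clamp $x_i$ to the interval $[x_{i-h},x_{i+h}]$, that is,
\[
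y_i=\max\big(x_{i-h},\,\min(x_i,x_{i+h})\big).
\]
If $x$ is $k$-sorted, replacing $i$ by $i+k$ decreases none of the three arguments, so $y_i\le y_{i+k}$. Finally, we have $\min(x_i,x_{i+h})\le x_i$ and, by hypothesis, $x_{i-h}\le\min(x_{i+h},x_{i+2h})$. Hence
\[
y_i\le\max\big(x_i,\,\min(x_{i+h},x_{i+2h})\big)=y_{i+h}.\qedhere
\]
\end{proof}

\begin{proposition}[The Sorting Primitive]
\label{prop:sort}
The rows of a register $R$ can be sorted lexicographically by a given $0/1$ field in $\calO(\log^2n\cdot\log m)$ instructions.
\end{proposition}

\begin{proof}
Let $x_i$ be the field in row $i$, with $x_i=-\infty$ for $i<0$ and $x_i=+\infty$ for $i\ge n$. This sequence is $k$-sorted for every $k\ge n$. Apply Lemma~\ref{lem:median} for each of the $\calO(\log^2n)$ integers $h=2^a3^b<n$, in decreasing order. Its hypothesis holds because each of $2h$ and $3h$ is at least $n$ or has already been treated. The infinite entries never move, and the last pass, $h=1$, leaves the sequence sorted.

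To perform a pass, let $K$ be $R$ with all columns outside the field erased. Let $G$ be $[K>S_hK]$ with its last $h$ rows multiplied by zero, and set
\[
D\gets G\odot(R-S_hR),\qquad R\gets R-D+S_{-h}D.
\]
For each pair to be swapped, this subtracts $R[i,:]-R[i+h,:]$ from row $i$ and adds it to row $i+h$. Since the pairs are disjoint, it exchanges the two rows. The pass takes $\calO(\log m)$ instructions.
\end{proof}

\subsection{The Multi-Query Associative Recall Problem}
\label{app:recall}

\begin{proof}[Proof of Theorem~\ref{thm:recall}]
Take $n=N$ and $m=2d+\lceil\log N\rceil+1$. We give row $i$ a token $x_i$, a value $a_i$, and a fixed flag $f_i\in\{0,1\}$ that marks it as a key. In products, flags are copied across all columns.
\begin{itemize}
\item In the sequence form, let $x=u$, $a=S_1u$ and $f=1$.
\item In the triple form, flag rows $3,6,9,\dots$, and let $x=f\odot S_{-3}u+(1-f)\odot u$ and $a=S_{-2}u$. Then row $3j+3$ carries $(k_j,v_j)$, and it precedes the row $3i+2$ of $q_i$ exactly when $j<i$.
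\end{itemize}
Define $y_i=a_j$ for the largest $j<i$ with $f_j=1$ and $x_j=x_i$, and $y_i=0$ if there is no such $j$. In both forms, $y_i$ is the required output at each query row when $\bot=0$. We compute $y$ in three steps.

\emph{Sort.} Form the register with rows $(x_i,\mathrm{bin}(i),f_i,a_i)$, where the binary expansions $\mathrm{bin}(i)$ come from a fixed matrix. Sort it by $(x_i,\mathrm{bin}(i))$, and list $x,f,a,y$ in this new order. Rows with equal tokens now form a contiguous run, within which they keep their original order.

\emph{Scan.} If row $i$ starts a run, then $y_i=0$. Otherwise $y_i=a_{i-1}$ if $f_{i-1}=1$, and $y_i=y_{i-1}$ if $f_{i-1}=0$. Let $e=1-[x>S_{-1}x]$. As the tokens are sorted, a row $i\ge1$ starts a run exactly when $e_i=0$. Thus
\[
y=e\odot S_{-1}(f\odot a)+\big(e\odot S_{-1}(1-f)\big)\odot S_{-1}y,
\]
where both sides vanish in row $0$. Proposition~\ref{prop:scan} computes $y$.

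\emph{Sort back.} Write $y$ into the value field and sort by the position field. Move $y$ to the first $d$ columns, and multiply the rows that are not queries by zero.

For a general $\bot$, subtract $\bot$ from every $a_i$ at the start and add it to every output row at the end. The program consists of two sorts, one comparison, one scan and $\calO(1)$ further instructions. By Lemma~\ref{lem:compile}, it is a model with $\calO(\log^2N\cdot\log m)$ layers and inner dimension $(N,\calO(m))$. Each layer costs $\tO(Nm)=\tO(Nd)$ parameters and time.
\end{proof}

\subsection{General Arithmetic Circuits}
\label{app:circuits}

Let $M$ be the least power of two with $M\ge2w$. For $z\in\R^M$, write $(T_hz)[i]=z[i+h]$, with entries out of range equal to $0$. We use \emph{affine steps} and \emph{product steps},
\[
z\gets a_0+\sum_{k=1}^{3}a_k\odot T_{h_k}z
\qquad\text{and}\qquad
z\gets z\odot T_wz,
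\]
where the vectors $a_k$ and the offsets $|h_k|<M$ are fixed.

\begin{proposition}[The Gather Primitive]
\label{prop:gather}
For any map $\varphi$ from $\{0,\dots,M-1\}$ to itself, $\calO(\log M)$ affine steps replace $z$ by $(z[\varphi(i)])_i$.
\end{proposition}

\begin{proof}
A \emph{round} with offset $h$ swaps a fixed set of disjoint pairs $(i,i+h)$. It is an affine step with offsets $0,h,-h$. We first show, by induction on $M$, that every permutation is realized by rounds with offsets $M/2,\dots,2,1,1,2,\dots,M/2$. The case $M=1$ is trivial. Otherwise let $h=M/2$. Join two entries if their sources differ by $h$, and also if their destinations differ by $h$. This graph is a union of two perfect matchings, so it has a proper two-coloring. One round with offset $h$ sends the two colors to the two halves of $z$. Within each half, the destinations are distinct modulo $h$. By induction, we can route both halves simultaneously to their destinations modulo $h$. A last round with offset $h$ completes the permutation.

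For general $\varphi$, arrange the list $\varphi(0),\dots,\varphi(M-1)$ in nondecreasing order, so that equal indices form runs. One permutation brings $z[j]$ to the first position of the run of $j$, for every $j$ in the list. Next, for $h=1,2,4,\dots,M/2$, overwrite each position whose distance from the start of its run lies in $[h,2h)$ with the entry $h$ places before it. These affine steps fill the run of $j$ with $z[j]$. A second permutation restores the order of the list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
We keep $z^\ell$ in the first $w$ positions of $z$. One affine step appends the constants to the input to give $z^0$. Every entry of $z^{\ell+1}$ has the form
\[
(\alpha p+\beta q+\kappa)(\gamma q+\lambda),
\]
where $p$ and $q$ are entries of $z^\ell$ and the coefficients are fixed. For the $i$th entry, gather $p$ to position $i$ and $q$ to position $w+i$. One affine step puts the two factors in these positions, and one product step gives $z^{\ell+1}$. After the last level, a gather puts the outputs in place. This makes $\calO(\Delta\log w)$ steps in all. It remains to perform a step in $\calO(1)$ layers, for each choice of inner dimension.

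\emph{Inner dimension $(\calO(w/d),\calO(d))$.} Store $z$ row by row in a $\lceil M/d\rceil\times d$ register, with zeros in any surplus cells. The padded input already has this layout. For $h=rd+b$ with $0\le b<d$, the shift $T_h$ is $C_bS_r+C_{b-d}S_{r+1}$ followed by zeroing the surplus cells. A step is therefore $\calO(1)$ instructions, and Lemma~\ref{lem:compile} applies. The model has $\calO(w\Delta\log w)=\tO(s\Delta)$ parameters.

\emph{Inner dimension $(9M,d)$.} Store $z$ in the first $M$ rows of column $0$, with zeros elsewhere. Two layers bring the input to this layout: shift each column $t$ down by $tN$, and then sum the columns into column $0$. Two layers restore the output: copy column $0$ to all columns, and then shift each column $t$ up by $tN$. A product step is one layer with $W=I$, a shift filter and zero biases.

An affine step takes two layers with $W=0$. For $k=1,2,3$, let \emph{window} $k$ be the $M$ rows starting at row $3(k-1)M$. The first filter lays down three disjoint copies of $z$, starting at the rows $3(k-1)M-h_k$ modulo $9M$, so that window $k$ shows $T_{h_k}z$. Here $b_2=0$, and $b_1$ is $a_k$ on window $k$ and $0$ outside the windows. The second filter adds the three windows onto the first. There we set $b_2=a_0$ and $b_1=1$, and elsewhere $b_1=0$.
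\end{proof}

\subsection{Causal Convolutions}

The following observation is not used in the proofs above. It shows that Theorem~\ref{thm:recall} needs the cyclic convolutions allowed in~\cite{zoology}. Call a model \emph{causal} if it uses $\sum_{j=0}^{i}H[j,t]\,U[i-j,t]$ in place of $(H\circledast U)[i,t]$.

\begin{proposition}
\label{prop:causal}
Let $c\ge2$ and $n=\min(c,N/3-1)$. If a causal model with $L$ layers and inner dimension $(N',d')$ solves the triple form of \Task, then $Ld'\big(L+\log(n+1)\big)\ge n$.
\end{proposition}

\begin{proof}
Fix distinct keys $k_0,\dots,k_{n-1}$, and let $x\in\{0,1\}^n$ select their values from two fixed tokens. Fix all other rows except the row $i$ of the query $q_n$. Let $\sigma(x)\in\R^{Ld'}$ list, for each layer and column, the contribution of the rows before $i$ to the convolution at row $i$. By causality, $\sigma(x)$ does not depend on $q_n$.

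For a fixed query, row $i$ of the output is a polynomial in $\sigma(x)$ of degree at most $2^L$. Take $q_n=k_j$ and read a coordinate in which the two values differ, complementing it if necessary. This gives a polynomial $P_j$ of degree at most $2^L$ with $P_j(\sigma(x))=x_j$ for all $x$. The $2^n$ products $\prod_{j\in J}P_j$ are linearly independent, because the monomials $\prod_{j\in J}x_j$ are linearly independent on $\{0,1\}^n$. They have degree at most $n2^L$ in $Ld'$ variables, so $2^n\le(n2^L+1)^{Ld'}$. Taking logarithms gives the claim.
\end{proof}

\end{document}
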